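# Pulse-width modulation as the limit of input regularization for integer optimal control in BV, with an application to poroelastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bociu, Manns, Severitt and Strikwerda mollify the input of an integer optimal control problem with total variation regularization. For objectives defined only on $H^1$, they recommend the mollified problem but find no limit problem for it. We ask what it approximates when the weight $\alpha$ of the total variation may depend on the width $\varepsilon$ of the mollifier. For $H^1$-coercive objectives, and mollifiers whose Fourier transform is positive and decays like $\exp(-\kappa|\xi|^\gamma)$, we determine the $\Gamma$-limit in every regime. At the critical scale $\alpha\asymp\varepsilon|\log\varepsilon|^{-1/\gamma}$, integrality and total variation turn into an $L^0$-type multi-bang penalty with an explicit constant. The optimal controls are then asymptotically pulse-width modulations with an explicit carrier frequency. For the standard mollifier, whose transform has real zeros, the threshold is $\alpha=\varepsilon|\log\varepsilon|^{-2+o(1)}$. We prove this by bounding the number of additive relations among the zeros.

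## 1 Introduction

This article concerns the problems

$$\min_{w\in \mathrm{BV}(0,T)}\ j(K_\varepsilon w)+\alpha_\varepsilon \mathrm{TV}(w)\quad\text{s.t.}\quad w(t)\in W\ \text{ for a.a. } t\in(0,T). \tag{P$_\varepsilon$}$$

Here $W\subset\mathbb Z$ is finite and $\alpha_\varepsilon>0$. The operator $K_\varepsilon$ extends $w$ by zero, convolves it with a mollifier $\eta_\varepsilon=\varepsilon^{-1}\eta(\cdot/\varepsilon)$, and restricts the result to $(0,T)$.

For the unmollified problem with a fixed weight, optimality conditions and trust-region methods are developed in [LM, MW, BMMS]. Bociu, Manns, Severitt and Strikwerda [BMSS] introduced $K_\varepsilon$ to enforce the regularity that these methods need. They prove $\Gamma$-convergence to the unmollified problem when $j$ is continuous on $L^2$ [BMSS, Theorem 4.8].

They also admit objectives defined only on $H^1(0,T)$ [BMSS, Assumption 4.4]. This is the time regularity that their well-posedness result requires of mechanical loads in poroelasticity. Since a $W$-valued $H^1$ function is constant, they see no meaningful limit in this case. They nevertheless recommend (P$_\varepsilon$) as a model with finitely many smoothed switches.

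What, then, does (P$_\varepsilon$) approximate? An isolated switch contributes a term of order $1/\varepsilon$ to $\|K_\varepsilon w\|_{H^1}^2$, whereas very rapid switching is invisible after mollification. The answer therefore depends on the least number of switches with which a $W$-valued control can imitate a smooth one.

Earlier work does not give this number. The usual error bound for sum-up rounding [SBD] on a mesh of size $h$ yields an $H^1$ error $O(h/\varepsilon^2)$ after mollification, so it calls for more than $\varepsilon^{-2}$ cells. Vanishing total variation weights without mollification are studied in [CGPT]. The spectrum of pulse-width modulation is classical [SS], but we need lower bounds over all switching patterns. The closest results of that type that we know are those of Müller and Alberti [Mü, AM] on periodic microstructure. Their energies smooth to finite order, and their scales are powers of the small parameter.

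**Contributions.** Let $j$ be coercive on $H^1$. Let $\psi(z)$ be the length of the gap of $W$ that contains $z$, with $\psi=0$ on $W$. Suppose first that $\hat\eta>0$ and $-\log\hat\eta(\xi)\sim\kappa|\xi|^\gamma$, and put

$$\nu_\varepsilon=\varepsilon^{-1}\big(|\log\varepsilon|/\kappa\big)^{1/\gamma}. \tag{1.1}$$

If $\alpha_\varepsilon\nu_\varepsilon/\pi\to a\in[0,\infty]$, then (P$_\varepsilon$) $\Gamma$-converges to

$$\min_{u\in H^1_0(0,T)}\ j(u)+a\int_0^T\psi(u)\,dt\quad\text{s.t.}\quad \min W\le u\le\max W$$

(Theorem 4.4). If $W$ consists of consecutive integers, the new term is $a\,|\{u\notin W\}|$. This is the multi-bang penalty of Clason and Kunisch [CK], a multi-level version of the Alt–Caffarelli term [AC]. Here it is derived from a switching cost.

For $0<a<\infty$ we also identify the optimal controls. Where $u\notin W$, they are asymptotically pulse-width modulations between the two neighboring levels, with angular frequency $\nu_\varepsilon$ (Theorem 4.6).

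The standard mollifier is harder, because a control can hide oscillations at the real zeros of $\hat\eta$. We show that this saves at least half of the switches but does not change the exponent: the threshold is $\varepsilon|\log\varepsilon|^{-2+o(1)}$ (Theorem 5.5). We do not identify the critical limit for this mollifier.

**Structure of the paper.** Section 2 fixes the setting, and Section 3 constructs recovery sequences. Sections 4 and 5 treat the two kinds of mollifiers. Section 6 contains the application, and Section 7 concludes.

## 2 Notation and Primer on High-Pass Signals

**Notation.** Throughout, $0\in W$ and $|W|\ge2$. A mollifier is an even function $0\le\eta\in C^\infty(\mathbb R)$ with support in $[-1,1]$ and integral one. The standard mollifier $\eta_0$ is proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. We write $\hat f(\xi)=\int fe^{-i\xi t}dt$. Controls are extended by zero, and $C,c$ denote positive constants independent of $\varepsilon$.

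A *gap* $G$ is a bounded component of $\mathbb R\setminus W$. Let $\mathrm{BV}_W$ be the feasible set of (P$_\varepsilon$). For $w\in \mathrm{BV}_W$, a *crossing* of $G$ is a jump of $\mathbf 1_{\{w\ge\sup G\}}$, and $n^G(w;U)$ is the number of crossings in $U$. Then

$$\mathrm{TV}(w)=\sum_G|G|\,n^G(w;(0,T)). \tag{2.1}$$

The following assumption holds in the whole article.

**Assumption 2.1.** The function $j:H^1(0,T)\to\mathbb R$ is continuous and weakly lower semicontinuous, and its sublevel sets are bounded.

In particular, $j$ is bounded below, and (P$_\varepsilon$) has a solution by the direct method. We equip

$$\mathcal K=\{w\in L^\infty(0,T):\min W\le w\le\max W\}$$

with the weak-$*$ topology, which is compact and metrizable, and set $\mathcal U=\mathcal K\cap H^1_0(0,T)$. Let $F_\varepsilon$ be the objective of (P$_\varepsilon$), extended by $+\infty$ to $\mathcal K$. For $a\in[0,\infty]$ define

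$$F^a(u)=j(u)+a\int_0^T\psi(u)\,dt\quad(u\in\mathcal U),\qquad F^a=+\infty\ \text{ on }\mathcal K\setminus\mathcal U,$$

with $\infty\cdot0=0$. Thus $F^\infty$ is finite only at $u=0$.

A sequence $w_\varepsilon\in \mathrm{BV}_W$, $\varepsilon\to0$, is *tame with limit $u$* if $w_\varepsilon\overset*\rightharpoonup u$ and $u_\varepsilon:=\eta_\varepsilon*w_\varepsilon$ is bounded in $H^1(0,T)$. In that case $u_\varepsilon\to u$ weakly in $H^1(0,T)$ and uniformly on $[0,T]$, so

$$\liminf j(K_\varepsilon w_\varepsilon)\ge j(u). \tag{2.2}$$

Every weak-$*$ convergent sequence with bounded $F_\varepsilon(w_\varepsilon)$ is tame.

**High-pass signals.** A function $h\in L^\infty(\mathbb R)$ is *high-pass* if $\int h\varphi=0$ whenever $\hat\varphi\in C_c^\infty(-1,1)$. We use the following form of the Sturm–Hurwitz theorem, conjectured by Logan.

**Theorem 2.2** (Eremenko and Novikov [EN, Theorem 1]). *Let $h\neq0$ be real, bounded and high-pass. Then the number $s(r)$ of its sign changes on $[0,r]$ satisfies $\liminf_{r\to\infty}s(r)/r\ge1/\pi$.*

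**Boundary values.** The boundary condition in $\mathcal U$ comes from the extension by zero. It requires proof, since $u_\varepsilon'$ is controlled only inside $(0,T)$.

**Lemma 2.3.** *Let $w_\varepsilon$ be tame with limit $u$.*

1. *If $\hat\eta$ has no real zeros, then $u\in\mathcal U$.*
2. *If $w_\varepsilon-u_\varepsilon\to0$ in $L^1(0,T)$, then $u=0$.*

*Proof.* In both cases, along a subsequence, $w_\varepsilon(t+\varepsilon\,\cdot)\overset*\rightharpoonup u(t)$ in $L^\infty(-1,1)$ for a.a. $t$. In the first case, every weak-$*$ cluster point $V\in L^\infty(\mathbb R)$ satisfies $\eta*V\equiv u(t)$, so $V\equiv u(t)$ by Wiener's Tauberian theorem. In the second case, $w_\varepsilon\to u$ in $L^1$, so $\int_0^T\int_{-1}^1|w_\varepsilon(t+\varepsilon r)-u(t)|\,dr\,dt\to0$.

Since $\eta'$ is odd, the integral of $\eta_\varepsilon'(s-s')w_\varepsilon(s)w_\varepsilon(s')$ over $(-\infty,t)^2$ vanishes, as does its integral over $\mathbb R^2$. Hence

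$$\int_0^tu_\varepsilon'w_\varepsilon=-\int_t^Tu_\varepsilon'w_\varepsilon=\int_{-1}^0\int_0^1\eta'(r-r')\,w_\varepsilon(t+\varepsilon r)\,w_\varepsilon(t+\varepsilon r')\,dr'\,dr.$$

The right side tends to $u(t)^2/2$. The Cauchy–Schwarz inequality gives $u(t)^2\le C\min\{t,T-t\}^{1/2}$, so $u(0)=u(T)=0$. In the second case $u$ is also $W$-valued and continuous, hence zero. ∎

## 3 Pulse-Width Modulation

Let $\theta_G(z)$ be the projection of $(z-\inf G)/|G|$ onto $[0,1]$. For $z\in[\min W,\max W]$ define

$$\Pi(z,s)=\min W+\sum_G|G|\Big(\Big\lfloor\frac s{2\pi}\Big\rfloor-\Big\lfloor\frac s{2\pi}-\theta_G(z)\Big\rfloor\Big).$$

If $z\in W$, then $\Pi(z,\cdot)\equiv z$. If $z\in G$, then $\Pi(z,\cdot)$ is the $2\pi$-periodic pulse train with mean $z$ that alternates between the endpoints of $G$.

We call frequencies $\omega_\varepsilon$ *silent* if $\varepsilon\omega_\varepsilon\to\infty$ and, for every $L>0$,

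$$\sup_{|\omega-\omega_\varepsilon|\le L}\ \omega\sum_{k\ge1}|\hat\eta(k\varepsilon\omega)|\to0. \tag{3.1}$$

**Proposition 3.1.** *Let $\omega_\varepsilon$ be silent with $\alpha_\varepsilon\omega_\varepsilon/\pi\to b<\infty$. Then every $u\in\mathcal U$ is the weak-$*$ limit of controls $w_\varepsilon$ with $\limsup F_\varepsilon(w_\varepsilon)\le F^b(u)$.*

*Proof.* First let $u$ be piecewise affine, and set $w_\varepsilon(t)=\Pi(u(t),\omega_\varepsilon t)$. This function is $W$-valued and vanishes outside $(0,T)$.

Fix a gap $G$. Let $\theta=\theta_G\circ u$, with Lipschitz constant $L$, and put $\tau=2\pi/\omega_\varepsilon$ and $\chi(t)=\lfloor t/\tau\rfloor-\lfloor t/\tau-\theta(t)\rfloor$. For small $\varepsilon$ we have $\tau\le\varepsilon$ and $\tau L<1$. Then

$$(\eta_\varepsilon*\chi)'(t)=\sum_{n\in\mathbb Z}\eta_\varepsilon(t-n\tau)-\sum_{n\in\mathbb Z}\eta_\varepsilon(t-t_n),\qquad t_n=\tau\,(n+\theta(t_n)). \tag{3.2}$$

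For any arithmetic progression $(s_n)$ with step $2\pi/\omega$, Poisson summation gives

$$\Big|\sum_n\eta_\varepsilon(t-s_n)-\frac\omega{2\pi}\Big|\le\frac\omega\pi\sum_{k\ge1}|\hat\eta(k\varepsilon\omega)|. \tag{3.3}$$

If $\theta$ is affine on $[t-\varepsilon,t+\varepsilon]$, the $t_n$ in this interval form such a progression with $\omega=\omega_\varepsilon-2\pi\theta'(t)$. So (3.2) tends to $\theta'(t)$ at every $t$ that is not a kink.

For arbitrary $t$, replace $t_n$ in (3.2) by $\tau(n+\theta(t))$. The resulting expression tends to zero uniformly, by (3.3). The replacement affects only the $O(\varepsilon/\tau)$ terms with $|t_n-t|\le2\varepsilon$, and it changes each by at most $C\varepsilon^{-2}\cdot2\tau L\varepsilon$. Thus (3.2) is uniformly bounded.

By dominated convergence, $\eta_\varepsilon*w_\varepsilon\to u$ in $H^1(\mathbb R)$. This also gives $w_\varepsilon\overset*\rightharpoonup u$. The function $\chi$ is constant on intervals where $\theta\equiv0$ or $\theta\equiv1$, so

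$$n^G(w_\varepsilon;(0,T))\le\frac{\omega_\varepsilon}\pi|\{u\in G\}|+C.$$

With (2.1), this proves the claim for piecewise affine $u$.

Now let $u\in\mathcal U$ be arbitrary. On each closed gap $[p,q]$, let $R_\delta$ equal $p$ on $[p,p+\delta]$, equal $q$ on $[q-\delta,q]$, and be affine in between. Since $u'=0$ a.e. on $\{u\in W\}$, we have $R_\delta\circ u\to u$ in $H^1$ as $\delta\to0$.

Let $\tilde u\in\mathcal U$ be the piecewise affine interpolant of $R_\delta\circ u$ on a grid so fine that $u$ oscillates by less than $\delta$ on each cell. On a cell that meets $\{u\in W\}$, the function $\tilde u$ is a constant in $W$. On any other cell, $u$ stays in one gap and $\tilde u$ stays in its closure. Hence $\psi(\tilde u)\le\psi(u)$ everywhere. As $\tilde u$ can be taken arbitrarily close to $u$ in $H^1$, a diagonal argument finishes the proof. ∎

This already locates the threshold at $\varepsilon^{1+o(1)}$ for every mollifier.

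**Corollary 3.2.** *If $\alpha_\varepsilon/\varepsilon\to\infty$, then $F_\varepsilon$ $\Gamma$-converges to $F^\infty$. If $\alpha_\varepsilon\le\varepsilon^{1+\delta}$ for some $\delta>0$, then the $\Gamma$-limit at every $u\in\mathcal U$ is $j(u)$.*

*Proof.* In the first case, bounded energy implies $\|w_\varepsilon-u_\varepsilon\|_{L^1}\le\varepsilon(\mathrm{TV}(w_\varepsilon)+C)\to0$. Apply Lemma 2.3 and (2.2), and use $w_\varepsilon=0$ as the recovery sequence. In the second case, $\omega_\varepsilon=\varepsilon^{-1-\delta/2}$ is silent because $\hat\eta$ is a Schwartz function. ∎

## 4 Mollifiers with Positive Fourier Transform

In this section we impose the following assumption, and $\nu_\varepsilon$ is given by (1.1).

**Assumption 4.1.** We have $\hat\eta>0$ on $\mathbb R$, and $-\log\hat\eta(\xi)/|\xi|^\gamma\to\kappa$ as $|\xi|\to\infty$, where $\kappa>0$ and $0<\gamma<1$.

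Here is an example with the same exponential rate of decay as $\hat\eta_0$. Let $f$ be the smooth, even, stable probability density with $\hat f(\xi)=e^{-\sqrt{|\xi|}}$. Let $\eta$ be a multiple of $f\cdot(\eta_0(2\,\cdot)*\eta_0(2\,\cdot))$. Then $\hat\eta$ is a multiple of the convolution of $\hat f$ with $\hat\eta_0(\xi/2)^2\le Ce^{-\sqrt{2|\xi|}}$; see Lemma 5.1. Subadditivity of the square root gives $\hat\eta(\xi)\asymp e^{-\sqrt{|\xi|}}$. Related constructions are in [Tl].

### 4.1 The limit problem

We study the blow-ups $V_\varepsilon^t(s)=w_\varepsilon(t+s/\nu_\varepsilon)$.

**Lemma 4.2.** *Let $w_\varepsilon$ be tame with limit $u$, and let $\hat\varphi\in C_c^\infty(-1,1)$. Then the function $t\mapsto\int\varphi(s)\,(V^t_\varepsilon(s)-u(t))\,ds$ tends to zero in $L^1(0,T)$.*

*Proof.* Let $\zeta\in C_c^\infty(0,T)$ and $h_\varepsilon=\zeta(w_\varepsilon-u_\varepsilon)$. Commuting $\zeta$ with the convolution costs $O(\varepsilon)$, so

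$$\|\eta_\varepsilon*h_\varepsilon\|_{L^2}\le\|\zeta(u_\varepsilon-\eta_\varepsilon*u_\varepsilon)\|_{L^2}+C\varepsilon\le C\varepsilon\big(\|u_\varepsilon'\|_{L^2(0,T)}+1\big)\le C\varepsilon.$$

Choose $b<1$ with $\operatorname{supp}\hat\varphi\subset[-b,b]$. For $|\xi|\le b\nu_\varepsilon$ we have $\hat\eta(\varepsilon\xi)\ge\varepsilon^{b^\gamma+o(1)}$. By Plancherel's theorem, the function $t\mapsto\int\varphi(s)h_\varepsilon(t+s/\nu_\varepsilon)\,ds$ has $L^2$ norm at most $\varepsilon^{1-b^\gamma-o(1)}\to0$.

Because $u_\varepsilon\to u$ uniformly, this function differs from $\zeta(t)\int\varphi\,(V_\varepsilon^t-u(t))\,ds$ by a uniform $o(1)$. The claim follows, since $\zeta$ is arbitrary and the functions in the statement are uniformly bounded. ∎

**Proposition 4.3.** *Let $w_\varepsilon$ be tame with limit $u$, let $G$ be a gap, and let $U\subset\{u\in G\}$ be open. Then*

$$\liminf\frac{n^G(w_\varepsilon;U)}{\nu_\varepsilon}\ge\frac{|U|}\pi.$$

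*Proof.* Pass to a subsequence that realizes the limit inferior. Apply Lemma 4.2 to a countable $L^1$-dense set of test functions. Along a further subsequence, a.a. $t\in U$ then have the following property: $V-u(t)$ is high-pass for every weak-$*$ cluster point $V$ of $V_\varepsilon^t$.

Fix $0<\beta<1/\pi$ and let

$$E_\varepsilon=\{t\in U:\ n^G(w_\varepsilon;U\cap(t,t+r))>\beta\nu_\varepsilon r\ \text{ for some }r>0\}.$$

The one-sided maximal inequality holds with constant one, by F. Riesz's rising sun lemma. It gives $\beta\nu_\varepsilon|E_\varepsilon|\le n^G(w_\varepsilon;U)$. By Fatou's lemma, it suffices to show that each $t$ with the above property lies in $E_\varepsilon$ for all small $\varepsilon$.

Suppose that $t\notin E_\varepsilon$ along a subsequence. For each $r$, the function $\mathbf 1_{\{V^t_\varepsilon\ge\sup G\}}$ eventually has at most $\beta r$ jumps in $(0,r)$. After extraction, these indicators converge in $L^1_{\rm loc}[0,\infty)$ to a $\{0,1\}$-valued function $\chi$ with the same bound, and $V_\varepsilon^t\overset*\rightharpoonup V$.

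On $(0,\infty)$ we have $V\ge\sup G$ where $\chi=1$, and $V\le\inf G$ where $\chi=0$. Thus $V-u(t)$ is a nonzero high-pass function with at most $\beta r$ sign changes in $(0,r)$ for every $r$. This contradicts Theorem 2.2. ∎

**Theorem 4.4.** *Let Assumption 4.1 hold and $\alpha_\varepsilon\nu_\varepsilon/\pi\to a\in[0,\infty]$. Then $F_\varepsilon$ $\Gamma$-converges to $F^a$ on $\mathcal K$. In particular, $\min F_\varepsilon\to\min F^a$, and every weak-$*$ cluster point of solutions of (P$_\varepsilon$) minimizes $F^a$.*

*Proof.* Let $w_\varepsilon\overset*\rightharpoonup u$ with bounded energy. Then $u\in\mathcal U$ by Lemma 2.3. Proposition 4.3 and (2.1) give

$$\liminf\frac{\pi\,\mathrm{TV}(w_\varepsilon)}{\nu_\varepsilon}\ge\int_0^T\psi(u)\,dt.$$

Together with (2.2), this is the lower bound.

For $a=\infty$, the upper bound follows from $w_\varepsilon=0$. Let $a<\infty$ and $b>1$. For $\omega_\varepsilon=b\nu_\varepsilon$, the expression in (3.1) is at most $\varepsilon^{b^\gamma-1-o(1)}$, so these frequencies are silent. By Proposition 3.1 the upper $\Gamma$-limit is at most $F^{ab}$. Let $b\downarrow1$. ∎

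### 4.2 The optimal controls

To treat equality in Proposition 4.3, we use the exponential transform from the Markov moment problem [KN]. It also underlies Logan's click modulation [Lo].

**Lemma 4.5.** *Let $\chi:\mathbb R\to\{0,1\}$ have locally finitely many jumps, and let $\chi-\theta$ be high-pass, where $0<\theta<1$. Then intervals on which $\chi=1$ have length at most $2\pi\theta$, and intervals on which $\chi=0$ have length at most $2\pi(1-\theta)$.*

*Proof.* Let $P(x+iy)$ be the Poisson integral of $\chi-\theta$. For $b<1$ choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta=1$ on $[-b,b]$. The Poisson multiplier $e^{-y|\xi|}$ may be replaced by $(1-\zeta(\xi))e^{-y|\xi|}$. For $y\ge1$ the latter has $H^1$ norm $O(ye^{-by})$, which bounds the $L^1$ norm of its kernel.

Hence $P$, and therefore $\nabla P$, is $O(e^{-by})$ as $y\to\infty$ for every $b<1$, uniformly in $x$. So there is a holomorphic $H$ with $\operatorname{Im}H=P$ and $H(iy)=O(e^{-by})$ for every $b<1$.

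The function $\Theta=\exp(i\pi\theta+\pi H)$ maps the upper half-plane into itself. By reflection it extends meromorphically across $\mathbb R$, with a simple zero or pole at each jump of $\chi$. Elsewhere on $\mathbb R$ it is real, and it is negative exactly where $\chi=1$. Therefore

$$S=\frac{\Theta-e^{i\pi\theta}}{\Theta-e^{-i\pi\theta}}$$

is holomorphic on the closed upper half-plane, bounded by one there, and unimodular on $\mathbb R$. Moreover $S(iy)=O(e^{-by})$.

Apply the Phragmén–Lindelöf principle to $e^{-ibz}S(z)$, first in the two quadrants and then in the half-plane. Letting $b\uparrow1$ gives $|S(x+iy)|\le e^{-y}$. On $\mathbb R$ it follows that $\partial_x\arg S=-\partial_y\log|S|\ge1$.

The Möbius map defining $S$ sends the negative half-axis to an arc of length $2\pi\theta$, and the positive half-axis to the complementary arc. The two bounds follow. ∎

**Theorem 4.6.** *In the setting of Theorem 4.4, let $0<a<\infty$. Suppose that $w_\varepsilon\overset*\rightharpoonup u$ and $F_\varepsilon(w_\varepsilon)\to F^a(u)<\infty$, as is the case for every convergent sequence of solutions of (P$_\varepsilon$).*

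1. *For every interval $I\subset(0,T)$, the number of jumps of $w_\varepsilon$ in $I$ is $\frac{\nu_\varepsilon}\pi\big(|I\cap\{u\notin W\}|+o(1)\big)$.*
2. *For every $R>0$,*

$$\int_0^T\min_{\vartheta\in[0,2\pi]}\int_{-R}^R\big|w_\varepsilon(t+s/\nu_\varepsilon)-\Pi(u(t),s+\vartheta)\big|\,ds\,dt\to0.$$

*Proof.* Since the energies converge, each of the lower bounds used in Theorem 4.4 is attained. Thus $j(K_\varepsilon w_\varepsilon)\to j(u)$ and

$$n^G(w_\varepsilon;(0,T))/\nu_\varepsilon\to|\{u\in G\}|/\pi\quad\text{for every gap }G. \tag{4.1}$$

By Proposition 4.3 and the portmanteau theorem, the measures $n^G(w_\varepsilon;\cdot)/\nu_\varepsilon$ converge weakly to $\pi^{-1}\mathbf 1_{\{u\in G\}}dt$. The counting measure of all jumps dominates each $n^G$ and is dominated by their sum. As the sets $\{u\in G\}$ are disjoint, the first claim follows.

For the second claim we use a Young measure on patterns, as in [AM]. Let $t$ be uniformly distributed on $(0,T)$. By (4.1), the expected variation of $V_\varepsilon^t$ on $(-R,R)$ is at most $CR$. So the laws of $(t,V^t_\varepsilon)$ on $[0,T]\times L^1_{\rm loc}(\mathbb R)$ are tight. Let $(t,V)$ be the limit in law of a subsequence.

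The law of $(t,V)$ is invariant under translations of $V$, because $V_\varepsilon^t(\cdot+s)=V_\varepsilon^{t+s/\nu_\varepsilon}$. Almost surely, $V$ is $W$-valued with locally finitely many jumps, and $V-u(t)$ is high-pass by Lemma 4.2.

Let $\mathcal E_G$ be the event $u(t)\in G$. By (4.1) and lower semicontinuity, the expected number of crossings of $G$ by $V$ per unit length is at most $\mathbb P(\mathcal E_G)/\pi$. By translation invariance, Theorem 2.2 and Fatou's lemma, the event $\mathcal E_G$ alone contributes at least this much. So $V$ a.s. does not cross $G$ outside $\mathcal E_G$. Conditionally on $\mathcal E_G$, it crosses $G$ at mean rate exactly $1/\pi$.

If $u(t)\in W$, then $V$ has no jumps, and the high-pass property gives $V\equiv u(t)$.

On $\mathcal E_G$, the only values of $V$ are the endpoints of $G$, and Lemma 4.5 applies with $\theta=\theta_G(u(t))$. Hence every interval $[q,q+2\pi)$ contains an upward and a downward jump. The conditional expected number of jumps in it is two. So a.s., for all rational $q$, it contains exactly one of each. Consecutive upward jumps are then exactly $2\pi$ apart, and both bounds of Lemma 4.5 are attained.

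In either case $V$ is a translate of $\Pi(u(t),\cdot)$. The function

$$(t,V)\mapsto\min_\vartheta\|V-\Pi(u(t),\cdot+\vartheta)\|_{L^1(-R,R)}$$

is continuous, is bounded on $W$-valued $V$, and vanishes a.s. under every limit law. This proves the second claim. ∎

## 5 The Standard Mollifier

Now let $\eta=\eta_0$, and let $\Lambda$ be the set of real zeros of $\xi\hat\eta(\xi)$. The proof of Lemma 4.2 fails, since we cannot divide by $\hat\eta$. We show instead that $\Lambda$ has too little additive structure to carry the spectrum of a nonconstant integer-valued signal.

### 5.1 Zeros of the Fourier transform

The leading term in the next lemma is computed in [Jo]. We need the whole expansion and its divergence.

**Lemma 5.1.** *For large $\xi$ we have $\hat\eta(\xi)=\varrho(\xi)\sin(\pi\phi(\xi))$, where $\varrho(\xi)\asymp\xi^{-3/4}e^{-\sqrt\xi}$ and $\phi'(\xi)\to1/\pi$. The function $\phi$ has an asymptotic expansion*

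$$\Phi(\xi)=\sum_{k\ge0}c_k\xi^{1-k/2},\qquad c_0=1/\pi,$$

*and $\sum c_k\sigma^k$ has radius of convergence zero. In particular, $\Lambda$ is uniformly separated.*

*Proof.* Since $\eta$ is even, $\hat\eta(\xi)=\int\eta(t)e^{i\xi t}dt$. Deform $[-1,1]$ into the ray $t=1-s$, $\arg s=-\pi/4$, and its mirror image in the imaginary axis. Put $z=(1+i)\sqrt\xi$, $s=r/z$, and $g(s)=\exp\big(\tfrac14-\tfrac1{2(2-s)}\big)$. This gives

$$\hat\eta(\xi)=C\operatorname{Re}\big(e^{i\xi}z^{-1}E(z)\big),\qquad E(z)=\int_0^\infty e^{-z(r+1/r)/2}g(r/z)\,dr.$$

The Taylor coefficients $g_l$ of $g$ are real and bounded, with $g_0=1$. For $\pi/8\le\arg z\le3\pi/8$, the remainder of $g(r/z)$ after $l$ terms is $O(|r/z|^l)$, uniformly in $r>0$. We use the Bessel function formulas [DLMF, §§10.32, 10.40]

$$\int_0^\infty r^le^{-z(r+1/r)/2}dr=2K_{l+1}(z),\qquad K_\mu(z)\sim\sqrt{\frac\pi{2z}}\,e^{-z}\sum_{k\ge0}\frac{\beta_k(\mu)}{z^k},$$

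where $\beta_k(\mu)=\frac1{k!\,2^k}\prod_{p=1}^k\big(\mu^2-(p-\tfrac12)^2\big)$. In this sector they give $E(z)=\sqrt{2\pi/z}\,e^{-z}\mathcal A(z)$, with

$$\mathcal A(z)\sim A(1/z),\qquad A(\zeta)=\sum_nA_n\zeta^n,\qquad A_n=\sum_{l=0}^ng_l\,\beta_{n-l}(l+1).$$

Set $\pi\phi(\xi)=\xi-\sqrt\xi+\pi/8+\arg\mathcal A(z)$. All assertions except the divergence follow, the one on $\phi'$ by Cauchy's estimate.

For fixed $n$ let $T_l=|\beta_{n-l}(l+1)|$. Then

$$\frac{T_{l+1}}{T_l}=\frac{2(n-l)}{|(n-2l-2)^2-1/4|}.$$

These ratios are $O(1/n)$ for $l\le n/4$. They never exceed $8n$, and only $O(\sqrt n)$ of them exceed one. Hence $\sum_{l\ge1}T_l=O(T_0/n)$, and $A_n=\beta_n(1)(1+O(1/n))$. In particular $|A_{n+1}/A_n|\to\infty$, so $\sum_{l=1}^nR^l|A_{n-l}|=o(|A_n|)$ for every $R$.

Suppose that $\sum c_k\sigma^k$ converges near zero. Then so does $\log A(\sigma/(1+i))-\log A(\sigma/(1-i))$. Therefore $A(\zeta)=h(\zeta)A(i\zeta)$ for a convergent series $h$ with $h(0)=1$. Comparing coefficients gives $A_n=i^nA_n+o(|A_n|)$, which is false for large odd $n$. ∎

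The next proof adapts the determinant method of Bombieri and Pila [BP] to a curve known only through an asymptotic series.

**Lemma 5.2.** *For every $\delta>0$ there are $m\in\mathbb N$ and $C$ with the following property. For all $M\ge1$ and $x\in\mathbb R$, at most $CM^\delta$ pairs $\xi,\xi'\in\Lambda\cap[M,2M]$ satisfy $|\xi+\xi'-x|\le M^{-m}$.*

*Proof.* Choose $d$ so large that $n=(d+1)(d+2)/2$ satisfies $\delta(n-1)>2d$. Let $\mathbf v(X,Y)$ be the column of the $n$ monomials of degree at most $d$. Consider the formal series in $\tau$

$$X=\sum_kc_k\tau^ky^{1-k/2},\qquad Y=\sum_kc_k\tau^k(1-y)^{1-k/2},$$

whose coefficients are analytic functions of $y\in(0,1)$.

*Step 1: the entries of $\mathbf v(X,Y)$ are linearly independent over $\mathbb R[[\tau]]$.* Suppose that $P(X,Y)=0$ for a nonzero polynomial $P$ over $\mathbb R[[\tau]]$. Expanding at $y=0$ in powers of $\upsilon=\sqrt y$ gives the same identity in $\mathbb R((\upsilon))[[\tau]]$.

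The ring $\mathbb R[[\sigma,\upsilon]]$ embeds in this ring through $\sigma\mapsto\tau/\upsilon$. It contains $\tau=\sigma\upsilon$, $X=\upsilon^2\sum c_k\sigma^k$, and $Y$. So the identity holds in $\mathbb R[[\sigma,\upsilon]]$. Now map this ring to $\mathbb R((\sigma))[[\tau]]$ through $\upsilon\mapsto\tau/\sigma$. With $\xi=\sigma^{-2}$ and $Y_*=\sum c_k\tau^k$, the images are

$$X=\tau^2\Phi(\xi),\qquad Y=Y_*-\tau^2\big(c_0\xi+O(\tau)\big).$$

Divide the nonzero polynomial $P(\tau^2Z_1,Y_*-\tau^2Z_2)$ by the largest possible power of $\tau$, and set $\tau=0$. The result is a nonzero real polynomial that vanishes at $(Z_1,Z_2)=(\Phi(\xi),c_0\xi)$. So $\Phi$ is algebraic over $\mathbb R(\sigma)$, and it converges by the Newton–Puiseux theorem. This contradicts Lemma 5.1.

*Step 2: a basis with independent leading terms.* By Step 1 and analyticity, the matrix of all $y$-derivatives of $\mathbf v(X,Y)$ at $y=1/2$ has an $n\times n$ minor that is nonzero in $\mathbb R[[\tau]]$.

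If the $\tau^0$-coefficients of the entries are linearly dependent over $\mathbb R$, replace one of the entries involved by the corresponding linear combination divided by $\tau$. This lowers the order of the minor by one, so it can be repeated only finitely often. We obtain a matrix $\mathbf T(\tau)$, invertible for $\tau\ne0$ and polynomial in $1/\tau$ of some degree $m_0$, such that formally

$$\mathbf T(\tau)\mathbf v(X,Y)=\mathbf g(y)+O(\tau). \tag{5.1}$$

Here the entries of $\mathbf g$ are linearly independent analytic functions. By compactness there is an $n_0$ with

$$\max_{0\le r\le n_0}|e\cdot\mathbf g^{(r)}(y)|\ge c\quad\text{for all }|e|=1,\ y\in[\tfrac14,\tfrac34]. \tag{5.2}$$

Fix $m>\max\{m_0+2n_0,\,2dn\}$, and let $X_m,Y_m$ be the truncations to $k<m$. For these, (5.1) holds as an actual estimate in $C^{n_0+1}[\frac14,\frac34]$ as $\tau\to0$.

*Step 3: the pairs lie on few algebraic curves.* We may assume that $M$ is large and $x\asymp M$. Put $\tau=x^{-1/2}$. To each pair assign $y=\xi/x\in[\frac14,\frac34]$. Since $\Lambda$ is separated, different pairs have values of $y$ at least $c\tau^2$ apart. The numbers $\phi(\xi)$ and $\phi(\xi')$ are integers, and

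$$x^{-1}\big(\phi(\xi),\phi(\xi')\big)=(X_m,Y_m)(y,\tau)+O(\tau^m). \tag{5.3}$$

Cover $[\frac14,\frac34]$ by $O(x^\delta)$ intervals of length $x^{-\delta}$, and take $n$ pairs belonging to one of them. The determinant of the vectors $\mathbf v$ at the points (5.3) is either zero or at least $x^{-dn}$ in modulus. By Taylor expansion in $y$, it is

$$O\big(x^{-\delta n(n-1)/2}+\tau^m\big)=o(x^{-dn}).$$

So it vanishes. Hence there is a unit vector $p$ such that $p\cdot\mathbf v=0$ at all points (5.3) belonging to this interval.

*Step 4: each curve carries boundedly many pairs.* Write $p=\mathbf T(\tau)^\top q$, so that $|q|\ge c\tau^{m_0}$. The function

$$f(y)=\frac{p\cdot\mathbf v(X_m,Y_m)}{|q|}=\frac q{|q|}\cdot\mathbf g(y)+O(\tau)$$

is $O(\tau^{m-m_0})$ at the values of $y$ in question. By (5.2), we can split $[\frac14,\frac34]$ into boundedly many intervals, on each of which $|f^{(r)}|\ge c/2$ for one $r\le n_0$.

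If such an interval contained $r+1$ of our values, the divided difference of $f$ at them would be at least $c/(2\,r!)$ in modulus. By their separation, it would also be $O(\tau^{m-m_0-2r})=o(1)$. Hence each of the $O(x^\delta)$ intervals of Step 3 carries boundedly many pairs. ∎

We write $\|f\|_{p,J}=(|J|^{-1}\int_J|f|^p)^{1/p}$. The passage from few representations to an $L^4$ bound is classical [Ru].

**Lemma 5.3.** *Let $\delta$ and $m$ be as in Lemma 5.2, let $N$ be large, and let $J$ be an interval of length $L=N^m$. Then every $Q(s)=\sum_{\xi\in\Lambda,\,|\xi|\le2N}q_\xi e^{i\xi s}$ satisfies $\|Q\|_{4,J}\le CN^\delta\|Q\|_{2,J}$.*

*Proof.* Majorize $\mathbf 1_J$ by a Fejér kernel whose transform is $O(L)$ and is supported in $[-1/L,1/L]$. Let $Q_M$ be the part of $Q$ with frequencies in $(M,2M]$, where $1\le M\le N$. Lemma 5.2 gives

$$\|Q_M\|_{4,J}^4\le C\sum_{|\xi_1+\xi_2-\xi_3-\xi_4|\le1/L}\big(|q_{\xi_1}q_{\xi_2}|^2+|q_{\xi_3}q_{\xi_4}|^2\big)\le CM^\delta\Big(\sum|q_\xi|^2\Big)^2.$$

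Sum over the dyadic blocks of both signs and the boundedly many remaining frequencies. Since $\Lambda$ is separated and $L$ is large, Ingham's inequality [In] gives $\sum|q_\xi|^2\le C\|Q\|_{2,J}^2$. ∎

### 5.2 The threshold

We apply Lemma 5.3 to differences of an integer-valued function, in the spirit of [KKL].

**Proposition 5.4.** *Let $w_\varepsilon$ be tame with limit $u$. If $\mathrm{TV}(w_\varepsilon)\le C\varepsilon^{-1}|\log\varepsilon|^p$ for some $0\le p<2$, then $u=0$ and $w_\varepsilon\to0$ in $L^2(0,T)$.*

*Proof.* Choose $q\in(p,2)$ and $\delta>0$ with $4\delta q<q-p$. Put

$$D=|\log\varepsilon|^p,\qquad N=|\log\varepsilon|^q,\qquad L=N^m,\qquad\rho=\frac1{NL}.$$

Let $B=CN^\delta$ be the constant of Lemma 5.3. Set $v(s)=w_\varepsilon(\varepsilon s)$ and $\|f\|^2=\varepsilon\int_{\mathbb R}|f|^2$, so that $\|v\|\le C$.

*Step 1: the spectrum of $v$ is close to $\Lambda$.* The bound on the variation gives $\|v(\cdot+r)-v\|^2\le CD|r|$. Averaging over $|r|\le1/N$ shows that the frequencies $|\xi|>N$ contribute at most $CD/N$ to $\|v\|^2$.

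Next, $\|\eta'*v\|^2\le C\varepsilon$. Indeed, the interval $(0,T/\varepsilon)$ contributes $O(\varepsilon^2)$ by tameness, and the two adjacent unit intervals contribute $O(\varepsilon)$.

Let $|\xi|\le N$ and $\operatorname{dist}(\xi,\Lambda)\ge\rho$. By Lemma 5.1, and by analyticity for bounded $\xi$,

$$|\xi\hat\eta(\xi)|\ge c\rho^Ce^{-\sqrt N}=\varepsilon^{o(1)},$$

where we used $q<2$. So these frequencies contribute at most $\varepsilon^{1-o(1)}$.

For $\xi\in\Lambda\cap[-2N,2N]$, let $v_\xi$ be the part of $v$ with frequencies in $(\xi-\rho,\xi+\rho)$. These $O(N)$ functions are orthogonal, and we have shown that $\|v-\sum v_\xi\|^2\le CD/N$.

*Step 2: localization.* Tile $\mathbb R$ by intervals $J$ of length $L$, and let $J'=J+[-1,1]$. Let $Q_J$ be the trigonometric polynomial whose coefficient at $\xi$ is the mean of $e^{-i\xi s}v_\xi$ over $J'$. We have $\|(e^{-i\xi s}v_\xi)'\|\le\rho\|v_\xi\|$. Put $A_J^2=L^{-1}\int_{J'}|v-Q_J|^2$. The Poincaré and Cauchy–Schwarz inequalities give

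$$\varepsilon L\sum_JA_J^2\le C\frac DN+CNL^2\rho^2\le C\frac DN. \tag{5.4}$$

*Step 3: integrality.* Fix $J$ and $A>A_J$. For $|r|\le1$ put

$$h_r=v(\cdot+r)-v,\qquad Q^r=Q_J(\cdot+r)-Q_J,\qquad x(r)=\|h_r\|_{2,J}.$$

Then $\|h_r-Q^r\|_{2,J}\le2A$. As $h_r$ is integer-valued, the set $\{h_r\ne0\}$ has relative measure at most $x(r)^2$ in $J$. Hölder's inequality on this set and Lemma 5.3 give

$$x(r)\le x(r)^{1/2}\|Q^r\|_{4,J}+2A\le B\,x(r)^{1/2}\big(x(r)+2A\big)+2A.$$

If $A<1/(36B^2)$, this excludes the value $x(r)=4A$. Since $x$ is continuous and $x(0)=0$, it follows that $x<4A$ on $[-1,1]$. If $A\ge1/(36B^2)$, then trivially $x\le C\le CB^2A$.

So $x\le CB^2A_J$ in all cases. By (5.4),

$$\sup_{|r|\le1}\|v(\cdot+r)-v\|^2\le CB^4D/N\to0.$$

Therefore $w_\varepsilon-u_\varepsilon\to0$ in $L^2$, and Lemma 2.3 applies. ∎

**Theorem 5.5.** *Let $\eta$ be the standard mollifier.*

1. *If $\alpha_\varepsilon\ge\varepsilon|\log\varepsilon|^{-p}$ for some $0\le p<2$, then $F_\varepsilon$ $\Gamma$-converges to $F^\infty$.*
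2. *If $\alpha_\varepsilon|\log\varepsilon|^2/(\pi\varepsilon)\to a<\infty$, then for all $u\in\mathcal U$,*

$$j(u)\le\Gamma\text{-}\liminf F_\varepsilon(u)\le\Gamma\text{-}\limsup F_\varepsilon(u)\le F^{a/2}(u).$$

*Proof.* The first claim follows from Proposition 5.4, (2.2) and the recovery sequence $w_\varepsilon=0$. The lower bound in the second claim is (2.2).

For the upper bound, fix $b>1$ and choose $\varepsilon\omega_\varepsilon\in\Lambda$ with $\varepsilon\omega_\varepsilon\sim\frac b2|\log\varepsilon|^2$. By Lemma 5.1, the terms $k\ge2$ in (3.1) contribute at most $\varepsilon^{\sqrt b-1-o(1)}$. Because $\hat\eta(\varepsilon\omega_\varepsilon)=0$, the term $k=1$ is at most

$$L\varepsilon\omega\sup_{|\xi-\varepsilon\omega_\varepsilon|\le1}|\hat\eta'(\xi)|.$$

This tends to zero since $\hat\eta$ is a Schwartz function. So $\omega_\varepsilon$ is silent. Apply Proposition 3.1 and let $b\downarrow1$. ∎

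**Remark 5.6.** For $\kappa=1$ and $\gamma=1/2$, Theorem 4.4 gives $F^a$ where Theorem 5.5 gives at most $F^{a/2}$. So the positivity in Assumption 4.1 cannot be dropped.

Zeros can even remove the logarithm. Let $\eta=\mathbf 1_{[-1/2,1/2]}*2\eta_0(2\,\cdot)$. Its integer translates tile the line, and $\hat\eta$ vanishes on $2\pi\mathbb Z\setminus\{0\}$; see [KL] for this connection. The estimate just used for $k=1$ now applies to every $k$. Hence all frequencies with $\varepsilon\omega_\varepsilon\in2\pi\mathbb N$ and $\varepsilon\omega_\varepsilon\to\infty$ are silent, and the threshold is $\alpha_\varepsilon\asymp\varepsilon$. Some arithmetic information such as Lemma 5.2 is therefore needed for Proposition 5.4.

## 6 Application to Traction Control of Deformable Porous Media

Consider the three-dimensional poroelastic system of [BMSS, Section 5], driven by the boundary traction $u(t)\mathbf g_0(x)$ with $\mathbf g_0\in\mathbf H^{1/2}(\Gamma_N)$. By the well-posedness result and energy estimate in [BMSS, Proposition 5.2], the map $\mathcal S$ from $u$ to displacement and pressure is affine and continuous from $H^1(0,T)$ to $L^2(0,T;H^1(\Omega)^4)$. The same holds for the poroviscoelastic system [BMSS, Proposition 5.3]. For a target $y_d$ and $\lambda>0$, let

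$$j(u)=\tfrac12\|\mathcal Su-y_d\|_{L^2(0,T;L^2(\Omega)^4)}^2+\tfrac\lambda2\|u\|_{H^1(0,T)}^2.$$

This objective satisfies both Assumption 2.1 and [BMSS, Assumption 4.4]. We assume that some load in $\mathcal U$ is better than no load, so that

$$a_*=\sup_{u\in\mathcal U\setminus\{0\}}\frac{j(0)-j(u)}{\int_0^T\psi(u)\,dt}\in(0,\infty].$$

**Corollary 6.1.** *Let $w_\varepsilon$ solve (P$_\varepsilon$).*

1. *If $\alpha_\varepsilon$ is constant, then $w_\varepsilon\to0$ in $L^1$, for every mollifier.*
2. *Let Assumption 4.1 hold and $\alpha_\varepsilon\nu_\varepsilon/\pi\to a\in(0,a_*)$. Along a subsequence, $K_\varepsilon w_\varepsilon$ converges strongly in $H^1$ to a minimizer $u$ of $F^a$, and the states converge. Moreover $|\{u\notin W\}|>0$, and $w_\varepsilon$ is a pulse-width modulation in the sense of Theorem 4.6.*
3. *Let $\eta$ be the standard mollifier and $0\le p<2$. If $\alpha_\varepsilon\ge\varepsilon|\log\varepsilon|^{-p}$, then $w_\varepsilon\to0$ in $L^1$. If $\alpha_\varepsilon=o(\varepsilon|\log\varepsilon|^{-2})$, then $w_\varepsilon$ has more than $\varepsilon^{-1}|\log\varepsilon|^p$ jumps for all small $\varepsilon$.*

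*Proof.* The energies are bounded by $j(0)$. The first claim follows from the proof of Corollary 3.2.

In the second claim, $a<a_*$ excludes the minimizer $u=0$. So the open set $\{u\notin W\}$ is nonempty. The proof of Theorem 4.6 gives $j(K_\varepsilon w_\varepsilon)\to j(u)$. Both terms of $j$ are weakly lower semicontinuous, so the $H^1$ norms converge and the convergence is strong.

The first part of the third claim is Proposition 5.4. In its second part, Theorem 5.5 gives $\limsup\min F_\varepsilon<j(0)$. A subsequence with at most $\varepsilon^{-1}|\log\varepsilon|^p$ jumps would tend to zero by Proposition 5.4, which contradicts (2.2). ∎

## 7 Conclusion

For $H^1$-coercive objectives, input regularization has a nontrivial limit once the switching weight is scaled with the mollifier width. Its solutions do not approach a nonzero control with a few smoothed switches. They either vanish or switch many times within each mollifier width. Under Assumption 4.1, the critical limit is a multi-bang problem, and pulse-width modulation at frequency $\nu_\varepsilon$ is asymptotically the only optimal pattern.

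For the standard mollifier we have located the threshold only up to a factor $|\log\varepsilon|^{o(1)}$. Its critical limit, including the admissible boundary values, remains open. Our conclusions concern global minimizers and sequences of bounded energy, and we make no claim that a local method finds the minimizers.
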